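\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Tf}{\mathcal T^{fa}}
\newcommand{\Ts}{\mathcal T^{\sigma}}
\newcommand{\main}{\mathsf{main}}
\newcommand{\turn}{\mathsf{turn}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\bell}{\mathsf{bell}}
\newcommand{\wrt}{\mathsf{wr}}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\Sel}{\mathit{Sel}}
\newcommand{\X}{\mathsf X}
\newcommand{\PP}{\mathsf P}

\begin{document}
\title[Monodic reasoning about knowledge and probability]{Monodic Reasoning about Knowledge and Probability in Type Spaces: Axiomatizable with Countable Additivity, $\Pi^1_1$-Complete without It}
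\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the first-order logic of knowledge, probability and probabilistic common knowledge over type spaces: constant-domain models in which each agent has a partition of the states and one probability measure on each cell. Groups of agents are finite, and the language has no equality and no function symbols other than constants. For countably additive measures, we give a finitary, weakly complete axiomatization of the monodic fragment, and show that its monadic, two-variable and guarded parts are decidable. For finitely additive measures, validity is $\Pi^1_1$-complete already with one variable and two agents, so no finitary axiomatization exists. This one-variable logic becomes decidable if either the variable or probabilistic common knowledge is removed.
\end{abstract}
\maketitle

\section{Introduction}

Common knowledge underlies the analysis of agreement and coordination \cite{Aumann}. Since it is often out of reach, Monderer and Samet \cite{MS} and Fagin and Halpern \cite{FH} introduced probabilistic common knowledge, in which ``everyone knows'' is replaced by ``everyone assigns probability at least $r$''.

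Tomovi\'c, Ognjanovi\'c and Doder \cite{TOD} added this notion to a first-order language, interpreted it with finitely additive measures, and proposed an infinitary proof system. For the whole language nothing finitary is possible, because first-order common knowledge logic is not recursively enumerable \cite{Wolter}. It remains to determine how much first-order reasoning about probabilistic common knowledge can be carried out with finite proofs, or by an algorithm. The natural candidate is the \emph{monodic} fragment, in which modal operators are applied only to formulas with at most one free variable.

We answer this question for \emph{type spaces}, the usual models of game theory. In the terminology of \cite[Section 6]{TOD}, they are the measurable models with the consistency condition and the state determined property whose accessibility relations are equivalences. Throughout, groups are finite, and there is no equality and no function symbol of positive arity. The answer depends on the additivity of the measures.

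\smallskip

First, for \emph{countably additive} type spaces, the monodic fragment has a finitary, sound and weakly complete axiomatization. Its monadic, two-variable and guarded parts are decidable (Theorem \ref{thm:complete}).

Second, for \emph{finitely additive} type spaces, validity is $\Pi^1_1$-complete, even for sentences with two agents, one variable and relation symbols of arity at most one (Theorem \ref{thm:hard}). Thus the smallest first-order fragment is as hard as the whole logic. This is our main result.

Third, the hardness requires finite additivity, quantification and probabilistic common knowledge together. Without probabilistic common knowledge, the two classes have the same monodic validities (Corollary \ref{cor:same}). The propositional finitely additive logic is decidable (Theorem \ref{thm:prop}).

\smallskip

The reason for the difference is the following. Under finite additivity, a fact can be probabilistic common knowledge although an agent is almost sure that it is not. She then believes that the hierarchy of beliefs breaks down at a finite level, and also, for each $n$, that this level exceeds $n$. With one variable we can create such a level for one individual after another, each exceeding all the earlier ones. The individuals then behave like the entries of a queue.

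\smallskip

In the \emph{propositional case}, Fagin and Halpern \cite{FH} formulated the fixed-point axiom and the induction rule for probabilistic common knowledge. Schr\"oder and Venema \cite{SV} proved completeness of such axioms for flat fixed-point logics, including probabilistic ones over discrete distributions. That iteration of length $\omega$ need not reach the fixed point is a theme of Barwise \cite{Barwise} and Heifetz \cite{Heifetz}. Ko\l odziejski and Klin \cite{KK} analyze truncated iterations in Kripke models by means of decreasing counters, an idea that we also use. They decide satisfiability when only least fixed points are truncated. In our setting the truncated operators occur both positively and negatively.

In the \emph{first-order case}, monodicity and the use of quasimodels for it come from Hodkinson, Wolter and Zakharyaschev \cite{HWZ}. Sturm, Wolter and Zakharyaschev \cite{SWZ} axiomatized monodic common knowledge logics without probability, and found decidable fragments of them. Jung, Lutz, Goncharov and Schr\"oder \cite{JLGS} did the same for a monodic probability logic with arithmetic terms, but with a single distribution on worlds and no common knowledge. These are the results closest to Theorem \ref{thm:complete}. The lower bounds of \cite{AH,SWZ,Wolter} use equality, quantification over real numbers, or non-monodic formulas. Theorem \ref{thm:hard} uses none of these.

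\smallskip

Section 2 fixes the syntax and semantics. Section 3 presents the axiomatic system, and Section 4 derives some of its theorems. Section 5 proves completeness and decidability. Section 6 contains the lower bound, Section 7 treats the propositional case, and Section 8 concludes.

\section{Syntax and semantics}

\subsection{Syntax}

Fix an at most countable set of agents containing $1$ and $2$. A \emph{group} is a finite nonempty set of agents. The language has variables, constants, relation symbols of every arity $m\ge0$, the symbols $\neg,\wedge,\forall$, and the modal operators $K_i$, $P_{i,\ge r}$, $C_G$ and $C_G^r$. Here $i$ is an agent, $G$ is a group and $r\in[0,1]\cap\mathbb Q$. We identify formulas that differ only in the names of bound variables. A \emph{modal formula} is one that begins with a modal operator.

To treat knowledge and probability together, we allow an extra threshold $*$. We write $B_i^r$ for $P_{i,\ge r}$, $B_i^*$ for $K_i$, and $C_G^*$ for $C_G$. For every threshold $r$, put
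\[
E_G^r\varphi=\bigwedge_{i\in G}B_i^r\varphi,\qquad (F_G^r)^0\varphi=\top,\qquad
(F_G^r)^{n+1}\varphi=E_G^r\big(\varphi\wedge(F_G^r)^n\varphi\big).
\]

\begin{definition}[Monodic formula]
A formula is \emph{monodic} if each of its modal subformulas has at most one free variable.
\end{definition}

For example, $\forall x\,(\exists y\,R(x,y)\to C_G^{0.9}\exists y\,R(x,y))$ is monodic. So is every formula with only one variable.

\subsection{Semantics}

\begin{definition}[Type space]
A \emph{type space} is a tuple $M=(S,D,I,\mathcal K,\mathcal P)$, where:
\begin{itemize}
\item $S$ is a nonempty set of states and $D$ is a nonempty domain;
\item $I$ assigns to every state a classical structure with domain $D$, and each constant has the same value in all states;
\item $\mathcal K$ assigns to every agent $i$ a partition of $S$ into \emph{$i$-cells};
\item $\mathcal P$ assigns to every $i$-cell a finitely additive probability measure on an algebra of its subsets.
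\end{itemize}
\end{definition}

A subset of a probability space is \emph{$r$-large} if its probability is at least $r$. It is \emph{$*$-large} if it is the whole space. Atomic formulas, connectives and quantifiers are interpreted classically at each state. Under a given valuation:
\begin{itemize}
\item $B_i^r\varphi$ holds at $s$ iff $\varphi$ holds on an $r$-large subset of the $i$-cell of $s$;
\item $C_G^r\varphi$ holds at $s$ iff $(F_G^r)^n\varphi$ holds at $s$ for all $n\in\mathbb N$.
\end{itemize}
We require that every formula, under every valuation, defines a measurable subset of every cell. The class of these type spaces is $\Tf$. Its subclass $\Ts$ consists of the spaces whose algebras are $\sigma$-algebras and whose measures are countably additive.

In type spaces $K_iP_{i,\ge r}\varphi$ is equivalent to $P_{i,\ge r}\varphi$. Hence all the operators have the same meaning as in \cite{FH,TOD}.

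We will split the approximations of $e=C_G^r\psi$ according to the first agent involved (compare \cite{Morris} for two agents). For $i\in G$, put
\[
F_i^0[e]=\top,\qquad F_i^{n+1}[e]=B_i^r\Big(\psi\wedge\bigwedge_{j\in G\setminus\{i\}}F_j^n[e]\Big).
\]
Whenever a formula is called $e$, the letters $G,r,\psi$ denote its constituents. We omit $[e]$ when it is clear.

\begin{lemma}\label{lem:split}
In every type space, $F_i^n$ is constant on $i$-cells, $F_i^{n+1}$ implies $F_i^n$, and $e$ holds at a state iff all $F_i^n$ $(i\in G,\ n\in\mathbb N)$ hold there.
\end{lemma}

\begin{proof}
The first claim is clear, and the second follows by induction. For the third, we show by induction that $(F_G^r)^n\psi$ is equivalent to $\bigwedge_{i\in G}F_i^n$. By the induction hypothesis, the $i$-th conjunct of $(F_G^r)^{n+1}\psi$ is equivalent to $B_i^r(\psi\wedge\bigwedge_{j\in G}F_j^n)$. On an $i$-cell where $F_i^n$ holds, this is equivalent to $F_i^{n+1}$. If $F_i^n$ fails on the cell, then $r\ne0$ and both formulas fail.
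\end{proof}

\subsection{Axiomatization issues}

The set $\{(F_G^*)^np\mid n\in\mathbb N\}\cup\{\neg C_Gp\}$, for $G=\{1,2\}$, shows that compactness fails. A finitary system can therefore be at most weakly complete.

Another issue is specific to finite additivity. Consider a rooted tree in which every node has children, and a finitely additive probability is defined on all sets of its children. Let agent $1$ own the nodes of even depth, and agent $2$ the others. Each node together with its children forms a cell of its owner, in which the node itself has probability $0$. The root alone forms a $2$-cell, and other agents have singleton cells. With any interpretation this is a type space, which we call a \emph{tree space}.

\begin{example}\label{ex}
Let the children of the root be the numbers $m\in\mathbb N$, with the two-valued measure of a nonprincipal ultrafilter. Let the child $m$ begin an infinite non-branching ray, on which $p$ fails exactly at depth $m+1$. Let $p$ hold at the root. For $G=\{1,2\}$, the root satisfies
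\[
C_G^1p\ \wedge\ P_{1,\ge1}\neg C_G^{1/2}p .
\]
\end{example}

\noindent\emph{Remark.} All the formulas $C_G^1p\to P_{1,\ge1}(F_G^1)^np$ are valid in $\Tf$. From them, the rule RPC of \cite{TOD} (we refer to the arXiv version) yields $C_G^1p\to P_{1,\ge1}C_G^1p$, which the example refutes. So that rule is not sound for finitely additive measures. We do not use the soundness or completeness theorems of \cite{TOD}.

\section{The axiomatization $Ax_{mon}$}

Proofs in $Ax_{mon}$ are finite sequences of monodic formulas, built with the following axioms and rules.

\medskip
\noindent I. First-order reasoning
\begin{itemize}
\item[] Prop. All instances of propositional tautologies
\item[] FO1. $\forall x(\varphi\to\psi)\to(\varphi\to\forall x\psi)$, if $x$ is not free in $\varphi$
\item[] FO2. $\forall x\varphi(x)\to\varphi(t)$, if $t$ is free for $x$ in $\varphi$
\item[] FO3. $\forall xK_i\varphi\to K_i\forall x\varphi$
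\item[] MP. From $\varphi$ and $\varphi\to\psi$ infer $\psi$
\item[] FOR. From $\varphi$ infer $\forall x\varphi$
\end{itemize}
II. Knowledge
\begin{itemize}
\item[] AK. $K_i\varphi\wedge K_i(\varphi\to\psi)\to K_i\psi$
\item[] AT. $K_i\varphi\to\varphi$
\item[] A5. $\neg K_i\varphi\to K_i\neg K_i\varphi$
\item[] RK. From $\varphi$ infer $K_i\varphi$
\end{itemize}
III. Probability
\begin{itemize}
\item[] Prob. All probabilistic tautologies
\item[] CON. $K_i\varphi\to P_{i,\ge1}\varphi$
\item[] SDP. $P_{i,\ge r}\varphi\to K_iP_{i,\ge r}\varphi$
\end{itemize}
IV. Common knowledge, for every threshold $r$ including $*$
\begin{itemize}
\item[] FP. $C_G^r\psi\to E_G^r(\psi\wedge C_G^r\psi)$
\item[] RI. From $\chi\to E_G^r(\psi\wedge\chi)$ infer $\chi\to C_G^r\psi$
\end{itemize}

\medskip
To explain Prob, let $\beta$ be a Boolean combination of formulas $P_{i,\ge r}\psi$ with a fixed $i$. Regard the maximal non-Boolean subformulas of the arguments $\psi$ as propositional letters. We call $\beta$ a \emph{probabilistic tautology} if it is true under every probability distribution on the truth assignments to these letters. This is decidable by linear programming, as in \cite{FHM}. So the theorems of $Ax_{mon}$ are recursively enumerable. A formula $\varphi$ is \emph{consistent} if $\nvdash\neg\varphi$.

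\begin{theorem}[Soundness]\label{thm:sound}
$Ax_{mon}$ is sound for $\Ts$. With FP restricted to $r=*$, it is sound for $\Tf$.
\end{theorem}

\begin{proof}
Groups I--III are immediate. If the premise of RI is valid, then so is $\chi\to(F_G^r)^n\psi$, by induction on $n$. For FP, let $C_G^r\psi$ hold at $s$, and let $i\in G$. The formulas $\psi\wedge(F_G^r)^n\psi$ define a decreasing sequence of $r$-large subsets of the $i$-cell of $s$. Its intersection is $r$-large if $r=*$ or if the measure is countably additive.
\end{proof}

\section{Some theorems of $Ax_{mon}$}

In this section all formulas are monodic and have at most $x$ free. An \emph{$i$-formula} is built from formulas $B_i^r\psi$ by Boolean connectives and $\forall x$.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item If $\vdash\varphi\to\psi$, then $\vdash B_i^r\varphi\to B_i^r\psi$.
\item If $\chi$ is an $i$-formula, then $\vdash\chi\to K_i\chi$ and $\vdash\chi\wedge B_i^r\varphi\to B_i^r(\chi\wedge\varphi)$.
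\end{enumerate}
\end{lemma}

\begin{proof}
By AK, or by CON and Prob,
\begin{equation}\label{eq:dist}
\vdash K_i(\varphi\to\psi)\wedge B_i^r\varphi\to B_i^r\psi .
\end{equation}
With RK this gives (1). The formulas $\chi$ with $\vdash\chi\to K_i\chi$ include all $B_i^r\psi$, by S5 and SDP. They are closed under $\wedge$ and $\neg$ by S5, and under $\forall x$ by FO3. For such $\chi$ we have $\vdash\chi\to K_i(\varphi\to\chi\wedge\varphi)$, and \eqref{eq:dist} finishes the proof.
\end{proof}

For $e=C_G^r\psi$ and $i\in G$, put
\[
H_i[e]=B_i^r(\psi\wedge e),\qquad H_i'[e]=B_i^r\Big(\psi\wedge\bigwedge_{j\in G\setminus\{i\}}H_j[e]\Big).
\]

\begin{lemma}\label{lem:H}
$\vdash e\leftrightarrow\bigwedge_{j\in G}H_j$, and $\vdash H_i\leftrightarrow H_i'$ for $i\in G$.
\end{lemma}

\begin{proof}
Both implications from left to right follow from FP and Lemma \ref{lem:basic}(1). Let $\chi=H_i'\wedge\bigwedge_{j\ne i}H_j$. Then $\vdash e\to\chi$, so $\vdash H_j\to B_j^r(\psi\wedge\chi)$ for $j\neq i$. By Lemma \ref{lem:basic}(2), also $\vdash H_i'\to B_i^r(\psi\wedge\chi)$. Now RI gives $\vdash\chi\to e$. Hence $\vdash\bigwedge_jH_j\to e$ and $\vdash H_i'\to H_i$.
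\end{proof}

\section{Completeness}

The proof has three steps. We define finite objects called quasimodels, obtain one from the axioms, and turn an arbitrary quasimodel into a countably additive type space.

\subsection{Quasimodels}

Fix a monodic sentence $\varphi_0$. Let $\mathcal A_0$ be the set of agents that it mentions, individually or in groups. Let $\mathit{Con}$ be a finite nonempty set of constants containing those of $\varphi_0$. Take all subformulas of $\varphi_0$, and of $H_i[e]$ and $H_i'[e]$ for the subformulas $e=C_G^r\psi$ of $\varphi_0$. In these, replace each free variable by $x$ or by a member of $\mathit{Con}$, in all possible ways. Call the resulting finite set $\Gamma$.

A \emph{type} is a subset $t$ of $\Gamma$, and a \emph{quasistate} is a nonempty set $\Sigma$ of types. Put
\[
\hat t=\bigwedge_{\psi\in t}\psi\wedge\bigwedge_{\psi\in\Gamma\setminus t}\neg\psi,\qquad
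\hat\Sigma=\bigwedge_{t\in\Sigma}\exists x\,\hat t\wedge\bigwedge_{t\notin\Sigma}\neg\exists x\,\hat t .
\]
For every modal $\theta\in\Gamma$ take a new relation symbol $Q_\theta$, unary if $x$ is free in $\theta$ and nullary otherwise. Obtain $\psi^\circ$ from $\psi$ by replacing the outermost modal subformulas with the corresponding atoms. We call $\Sigma$ \emph{realizable} if the classical sentence
\begin{equation}\label{eq:real}
\hat\Sigma^\circ\wedge\bigwedge_{Q_\theta\text{ unary},\ c\in\mathit{Con}}\big(Q_\theta(c)\leftrightarrow Q_{\theta(c)}\big)
\end{equation}
has a model. In such a model, the type of an element is the set of $\psi\in\Gamma$ for which it satisfies $\psi^\circ$. These types are exactly the members of $\Sigma$. They respect the Boolean connectives and contain the same sentences. The type of $c$ contains $\psi$ iff $\psi(c)$ is one of those sentences.

For $i\in\mathcal A_0$, the \emph{view} $t|i$ consists of the members of $t$ of the form $B_i^r\psi$. Put $\Sigma|i=\{t|i\mid t\in\Sigma\}$.

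Now let $\mathcal W$ be a set of quasistates. A \emph{point} is a pair $p=(\Sigma,t)$ with $t\in\Sigma\in\mathcal W$. The triples $p|i=(i,\Sigma|i,t|i)$ are called \emph{positions}. We write $[\psi]$ for the set of points whose type contains $\psi$.

\begin{definition}[Local model]
Let $\Delta=\Sigma|i$ for some $\Sigma\in\mathcal W$. An \emph{outcome} for $(i,\Delta)$ is a pair $(\Sigma',g)$, where $\Sigma'\in\mathcal W$, $\Sigma'|i=\Delta$, and $g\colon\Delta\to\Sigma'$ satisfies $g(\tau)|i=\tau$ for all $\tau$.

Let $\lambda$ be a probability distribution on the set of all these outcomes. A set $Z$ of points is \emph{$r$-large at $\tau$} if $\{(\Sigma',g)\mid(\Sigma',g(\tau))\in Z\}$ is $r$-large. We call $\lambda$ a \emph{local model} for $(i,\Delta)$ if, for all $\tau\in\Delta$ and $B_i^r\psi\in\Gamma$,
\[
B_i^r\psi\in\tau\quad\text{iff}\quad[\psi]\text{ is $r$-large at }\tau .
\]
\end{definition}

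The points of the form $(\Sigma',g(\tau))$ are exactly the points $p$ with $p|i=(i,\Delta,\tau)$.

For $e=C_G^r\psi\in\Gamma$ we define sets $R_n^e$ of positions of agents in $G$. Let $R_0^e=\emptyset$. Put $(i,\Delta,\tau)$ into $R_{n+1}^e$ if, under some local model for $(i,\Delta)$, the set
\[
Z_{i,n}^e=\{p\in[\psi]\mid p|j\notin R_n^e\text{ for all }j\in G\setminus\{i\}\}
\]
is not $r$-large at $\tau$. The sets $R_n^e$ increase with $n$, and a local model that witnesses membership in one of them does so for all later ones. Choose $N\ge1$ with $R_N^e=R_{N+1}^e$ for all $e$.

\begin{definition}[Quasimodel]
$\mathcal W$ is a \emph{quasimodel} if the following hold.
\begin{itemize}
\item[(Q1)] Every $\Sigma\in\mathcal W$ is realizable. For all $e=C_G^r\psi\in\Gamma$ we have $[e]=\bigcap_{i\in G}[H_i]$, and $[H_i]=[H_i']$ for $i\in G$.
\item[(Q2)] Every pair $(i,\Sigma|i)$ with $i\in\mathcal A_0$ and $\Sigma\in\mathcal W$ has a local model.
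\item[(Q3)] For all such $e$, every position $(i,\Delta,\tau)$ with $i\in G$ and $H_i[e]\notin\tau$ lies in $R_N^e$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:quasi}
The set $\mathcal W$ of all $\Sigma$ such that $\hat\Sigma$ is consistent is a quasimodel.
\end{lemma}

\begin{proof}
For a point $p=(\Sigma,t)$ put $\hat p=\hat\Sigma\wedge\hat t$, and for a set $Z$ of points put $\hat Z=\bigvee_{p\in Z}\hat p$. For a position $\pi=(i,\Delta,\tau)$, define $\hat\tau$ and $\hat\Delta$ like $\hat t$ and $\hat\Sigma$, using only the formulas $B_i^r\psi$ of $\Gamma$. Put $\hat\pi=\hat\Delta\wedge\hat\tau$ and $X_\pi=\{p\mid p|i=\pi\}$.

By classical reasoning, all $\hat p$ and $\hat\pi$ are consistent, and $\vdash\hat\pi\leftrightarrow\hat X_\pi$. Since $\hat\pi$ is an $i$-formula,
\begin{equation}\label{eq:K}
\vdash\hat\pi\to K_i\hat X_\pi .
\end{equation}

If \eqref{eq:real} had no model, it would be classically refutable. Substituting $\theta$ for $Q_\theta$ would give a monodic refutation of $\hat\Sigma$. Together with Lemma \ref{lem:H}, this proves (Q1).

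\smallskip
\emph{Claim. Let $\pi_0=(i,\Delta,\tau_0)$. If $\hat\pi_0\wedge\neg B_i^r\hat Z$ is consistent, then there is a local model for $(i,\Delta)$ under which $Z$ is not $r$-large at $\tau_0$.}

The requirements with threshold $*$ do not depend on the distribution, so we check them first. Let $\pi=(i,\Delta,\tau)$. If $K_i\psi\in\tau$, then $X_\pi\subseteq[\psi]$ by AT. If $K_i\psi\in\Gamma$ and $X_\pi\subseteq[\psi]$, then $K_i\psi\in\tau$ by \eqref{eq:K}. If $r=*$, then \eqref{eq:K} also gives $X_{\pi_0}\not\subseteq Z$.

Take distinct variables $x_\tau$ for $\tau\in\Delta$. Since $\hat\Delta$ implies each $\exists x\,\hat\tau$, the monodic formula
\[
\hat\Delta\wedge\bigwedge_{\tau\in\Delta}\hat\tau(x_\tau)\wedge\neg B_i^r\hat Z(x_{\tau_0})
\]
is consistent. By \eqref{eq:K} and CON, it implies the conjunction $\beta$ of:
\begin{itemize}
\item the conjuncts of all $\hat\tau(x_\tau)$ that have rational thresholds;
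\item the formulas $P_{i,\ge1}\hat X_{(i,\Delta,\tau)}(x_\tau)$, for $\tau\in\Delta$;
\item the formula $\neg B_i^r\hat Z(x_{\tau_0})$, if $r\ne*$.
\end{itemize}
Thus $\neg\beta$ is not an instance of Prob, and some distribution on truth assignments satisfies $\beta$.

An assignment of positive probability satisfies one disjunct of each $\hat X_{(i,\Delta,\tau)}(x_\tau)$. Distinct formulas $\hat\Sigma'$ are propositionally incompatible, so all these disjuncts have the same quasistate. They therefore determine an outcome $(\Sigma',g)$. The assignment satisfies $\psi(x_\tau)$ iff $\psi\in g(\tau)$, and it satisfies $\hat Z(x_{\tau_0})$ iff $(\Sigma',g(\tau_0))\in Z$. The induced distribution on outcomes proves the claim.

\smallskip
The claim with $Z=\emptyset$ and $r=*$ gives (Q2).

For (Q3), fix $e$. Let $\xi_i$ be the disjunction of the $\hat\pi$ over the positions $\pi\notin R_N^e$ of agent $i$, and let $\xi=\bigwedge_{i\in G}\xi_i$. Such a position is not in $R_{N+1}^e$ either, so the claim gives $\vdash\hat\pi\to B_i^r\hat Z_{i,N}^e$. Also $\vdash\hat Z_{i,N}^e\to\psi\wedge\bigwedge_{j\ne i}\xi_j$. By Lemma \ref{lem:basic},
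\[
\vdash\xi_i\to B_i^r(\psi\wedge\xi).
\]
Now RI gives $\vdash\xi\to e$, and hence $\vdash\xi_i\to H_i$. So the view of every position of $i$ outside $R_N^e$ contains $H_i$.
\end{proof}

\subsection{From a quasimodel to a type space}

Let $\mathcal W$ be a quasimodel and $\Sigma_0\in\mathcal W$. In the model below, an individual normally changes its type as the outcomes prescribe. The other types of a quasistate are supplied by individuals that deviate, and each individual deviates with probability zero.

\smallskip
\emph{States.} A state $w$ is a finite sequence, labelled by a quasistate $\Sigma_w$. The empty sequence has label $\Sigma_0$. Let $w$ be a state, and let $i\in\mathcal A_0$ differ from the agent in the last entry of $w$, if there is one. For every outcome $(\Sigma',g)$ for $(i,\Sigma_w|i)$ and every $v\in[0,1]$, the extension of $w$ by $(i,(\Sigma',g),v)$ is a state with label $\Sigma'$. These extensions and $w$ form the $i$-cell \emph{headed by} $w$. Agents outside $\mathcal A_0$ have singleton cells.

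We say that this extension \emph{carries} a type $t\in\Sigma_w$ to $g(t|i)$. Types are carried along longer extensions step by step.

\smallskip
\emph{Measures.} The $i$-cell headed by $w$ gets the product of a local model $\lambda_{w,i}$ and Lebesgue measure, and $w$ itself gets probability $0$. We choose $\lambda_{w,i}$ so as to attend to one failure of common knowledge at a time, as is done for eventualities in temporal logic \cite{EH}.

To the triples $(n,t,e)$, where $n\in\mathbb N$, $t$ is a type and $e=C_G^r\psi\in\Gamma$, assign pairwise disjoint intervals $J(n,t,e)$ of $N$ consecutive integers $\ge n$. Suppose that the length $|w|$ lies in $J(n,t,e)$, and that $t$ belongs to the label of the initial segment of $w$ of length $n$. Let $t$ be carried from there to $t'\in\Sigma_w$. If $(\Sigma_w,t')|i\in R_N^e$, let $\lambda_{w,i}$ witness that this position lies in the first $R_k^e$ containing it. In all other cases take any local model. Make these choices independently of the real entries of $w$.

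\smallskip
\emph{Individuals.} Let $D_0$ consist of all sequences
\[
d=(a,t_0,(u_1,t_1),(u_2,t_2),\dots),
\]
where $a\in\mathbb N$, $t_0\in\Sigma_0$, $u_n\in[0,1]$ and the $t_n$ are types. We define $t(d,w)\in\Sigma_w$, starting with $t_0$ at the empty sequence. If $w'$ has length $n$ and extends $w$ by $(i,(\Sigma',g),v)$, put
\[
t(d,w')=\begin{cases}
t_n&\text{if }u_n=v,\ t_n\in\Sigma'\text{ and }t_n|i=t(d,w)|i,\\
g(t(d,w)|i)&\text{otherwise.}
\end{cases}
\]
For all $w$, $t\in\Sigma_w$ and $a\in\mathbb N$, some $d$ with first entry $a$ has $t(d,w)=t$. This follows by induction on $|w|$, because $\Sigma'|i=\Sigma_w|i$.

\smallskip
\emph{Interpretation.} Let $D=D_0\cup\mathit{Con}$. For $\Sigma\in\mathcal W$ fix an at most countable model $\mathfrak M_\Sigma$ of \eqref{eq:real}. Enumerate its elements of each type by $\mathbb N$, allowing repetitions. Define $h_w\colon D\to\mathfrak M_{\Sigma_w}$ as follows. It sends $d=(a,\dots)$ to the $a$-th element of type $t(d,w)$, and $c\in\mathit{Con}$ to the value of $c$. Let $t(c,w)$ be the type of that value. The map $h_w$ is onto.

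Interpret relation symbols at $w$ by their preimages under $h_w$. Each $c\in\mathit{Con}$ denotes itself, and all other constants denote a fixed member of $\mathit{Con}$. Call this structure $M^*$.

\begin{lemma}
$M^*\in\Ts$.
\end{lemma}

\begin{proof}
Only measurability needs proof. Interchange two reals $v,v'$ in the $n$-th real entry of all states and all members of $D_0$. This preserves cells, measures, types and the interpretation.

By induction on formulas, passing through $(F_G^r)^n\psi$ before $C_G^r\psi$, truth is well defined and invariant under these maps. Indeed, let $\psi$ be invariant, fix values for its finitely many free variables, and consider a cell whose head has length $n-1$. For a fixed outcome, $\psi$ has the same truth value at all $v$ other than the entries $u_n$ of those values. So it defines a finite or cofinite subset of each copy of $[0,1]$, and $B_i^r\psi$ is well defined and invariant.
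\end{proof}

\begin{lemma}[Truth lemma]\label{lem:truth}
For $\varphi\in\Gamma$, $d\in D$ and every state $w$, the element $d$ satisfies $\varphi$ at $w$ iff $\varphi\in t(d,w)$.
\end{lemma}

\begin{proof}
We use induction on the nesting depth of modal operators. At each depth it is enough to treat modal formulas, since $h_w$ is onto and the language has no equality. It is also enough to treat $d\in D_0$, since the case of $\varphi$ and $c$ reduces to that of the sentence $\varphi(c)\in\Gamma$. Fix $d\in D_0$ as the value of $x$, and write $p(w)=(\Sigma_w,t(d,w))$.

Consider the $i$-cell headed by $w$. The position $p(w')|i=(i,\Delta,\tau)$ is the same for all its states $w'$. For each outcome $(\Sigma',g)$, the corresponding extensions have point $(\Sigma',g(\tau))$, except possibly for one $v$. Hence, for every set $Z$ of points,
\begin{equation}\label{eq:large}
\{w'\mid p(w')\in Z\}\text{ is $r$-large in the cell iff $Z$ is $r$-large at $\tau$ under }\lambda_{w,i}.
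\end{equation}
This settles the case $\varphi=B_i^r\psi$.

Let $\varphi=e=C_G^r\psi$. If $H_i\in t(d,w)$, then $H_i'\in t(d,w)$. By \eqref{eq:large}, the type of $d$ contains $\psi$ and all $H_j$ with $j\in G\setminus\{i\}$ on an $r$-large part of the $i$-cell of $w$. By induction on $n$, for all $w$ and $i$ simultaneously, $H_i\in t(d,w)$ thus implies that $F_i^n$ holds at $w$. So $e\in t(d,w)$ implies that $e$ holds at $w$.

Conversely, let $e\notin t(d,w)$, so that $H_i\notin t(d,w)$ for some $i\in G$. We show that some $F_i^k$ fails on the $i$-cell of $w$. We may assume that $w$ heads this cell. Let $m$ be the least element of $J(|w|,t(d,w),e)$. Call an extension $w'$ of $w$ \emph{regular} if its $n$-th real entry differs from $u_n$ whenever $|w|<n\le|w'|$. Then $t(d,w)$ is carried to $t(d,w')$.

We claim that, for every regular $w'$ heading a $j$-cell with $j\in G$:
\begin{itemize}
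\item[(a)] if $0\le k\le N$, $|w'|=m+N-k$ and $p(w')|j\in R_k^e$, then $F_j^k$ fails at $w'$;
\item[(b)] if $k\ge0$, $|w'|=m-k$ and $H_j\notin t(d,w')$, then $F_j^{N+k}$ fails at $w'$.
\end{itemize}
Both are proved by induction on $k$. We use that the regular one-step extensions in the cell have probability $1$ and represent every outcome.

Statement (a) is vacuous for $k=0$. Let $k>0$. By the induction hypothesis, a regular one-step extension satisfying $\psi\wedge\bigwedge_{l\ne j}F_l^{k-1}$ has its point in $Z_{j,k-1}^e$. This set is not $r$-large, by the choice of $\lambda_{w',j}$.

For $k=0$, statement (b) follows from (Q3) and (a). Let $k>0$. A regular one-step extension satisfying $\psi\wedge\bigwedge_{l\ne j}F_l^{N+k-1}$ has its point in $[\psi]\cap\bigcap_{l\ne j}[H_l]$. This set is not $r$-large, because $H_j'\notin t(d,w')$.

Finally, (b) for $w'=w$ and Lemma \ref{lem:split} show that $e$ fails.
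\end{proof}

\subsection{Completeness theorem}

A formula is \emph{monadic} if its relation symbols have arity at most one. It is \emph{guarded} if every block of quantifiers is relativized to an atom containing all the free variables of its scope.

\begin{theorem}[Completeness and decidability]\label{thm:complete}
A monodic sentence is valid in $\Ts$ iff it is a theorem of $Ax_{mon}$. Validity in $\Ts$ is decidable for monodic sentences that are monadic, or use at most two variables, or are guarded.
\end{theorem}

\begin{proof}
The following are equivalent:
\begin{itemize}
\item[(i)] $\varphi_0$ is satisfiable in $\Ts$;
\item[(ii)] $\varphi_0$ is consistent;
\item[(iii)] $[\varphi_0]\ne\emptyset$ in some quasimodel.
\end{itemize}
Theorem \ref{thm:sound} gives (i)$\Rightarrow$(ii). Lemma \ref{lem:quasi} gives (ii)$\Rightarrow$(iii), because the disjunction of all $\hat p$ is a theorem. Lemma \ref{lem:truth} gives (iii)$\Rightarrow$(i).

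There are finitely many candidates for $\mathcal W$. Apart from realizability, (Q1)--(Q3) can be checked by solving finitely many systems of rational linear inequalities. In the three cases listed, \eqref{eq:real} is, up to renaming bound variables, a classical monadic, two-variable or guarded sentence. (In the last case, guard the quantifiers of $\hat\Sigma$ by $x=x$.) Satisfiability of such sentences is decidable \cite{BGG,GKV,Gradel}.
\end{proof}

\begin{corollary}\label{cor:same}
A monodic sentence with no operator $C_G^r$ for rational $r$ is valid in $\Tf$ iff it is valid in $\Ts$.
\end{corollary}

\begin{proof}
For such $\varphi_0$, the proof of (ii)$\Rightarrow$(i) works in the system with FP restricted to $r=*$. That system is sound for $\Tf$.
\end{proof}

\section{Removing countable additivity}

\begin{theorem}\label{thm:hard}
Validity in $\Tf$ is $\Pi^1_1$-complete. It is $\Pi^1_1$-hard already for monadic sentences with one variable, no constants, two agents, and thresholds in $\{1/2,1,*\}$. In particular, no sound system with a recursively enumerable set of theorems proves all valid monodic sentences.
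\end{theorem}

\subsection{Queue automata}

A \emph{queue automaton} is a finite directed graph of control states with an initial state $q_0$. Each control state carries an instruction ``write $a$'' or ``read $a$'', where $a$ is a letter. A \emph{complete run} is an infinite path from $q_0$ with infinitely many writes and reads, in which, for every $j\geq 1$, the $j$-th read comes after the $j$-th write and has the same letter.

We call the automaton \emph{normal} if:
\begin{itemize}
\item every successor of a reading state is a writing state;
\item $q_0$ writes a letter $\#$, and its only successor $q_1$ reads $\#$;
\item no other state mentions $\#$, and no other edge enters $q_0$ or $q_1$.
\end{itemize}

\begin{lemma}\label{lem:queue}
It is $\Sigma^1_1$-hard to decide whether a normal queue automaton has a complete run.
\end{lemma}

\begin{proof}
The existence of an infinite branch in a primitive recursive tree $T\subseteq\mathbb N^{<\mathbb N}$ is $\Sigma^1_1$-complete \cite{Rogers}. Consider a Turing machine that works in rounds. In each round it receives a number in unary, and it stops if the sequence received so far is not in $T$.

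A queue automaton simulates this machine in the usual way (cf.\ \cite{BZ}). After writing and reading $\#$, it keeps the configuration in the queue. It performs a step by passing the configuration through the finite control, writing at least one letter after each letter read. The necessary look-ahead is guessed and then checked. The number for a new round is produced by a loop on a writing state.

An infinite branch of $T$ gives a complete run. Conversely, a complete run has infinitely many reads, so it leaves every writing loop. It therefore passes infinitely many rounds, and these give a branch.
\end{proof}

\subsection{The encoding}

Fix a normal automaton, and let $G=\{1,2\}$. We use the nullary symbols $\turn$, $\main$, $\act$, $\bell$ and the control states. The unary symbols are $A$, $\Sel$, $U_1,U_2,U_3$, $V_1,V_2$, and $L_a$ for each letter $a$.

The \emph{mover} at a state is agent $1$ if $\turn$ holds, and agent $2$ otherwise. Put
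\[
\PP^r\varphi=(\turn\to P_{1,\ge r}\varphi)\wedge(\neg\turn\to P_{2,\ge r}\varphi),\qquad
\X\varphi=\PP^1(\main\to\varphi).
\]
The formula $\wrt_a$ says that $\act$ holds and the control state writes $a$. The formula $\rd_a$ says the same for reading. Let $\wrt=\bigvee_a\wrt_a$ and $\rd=\bigvee_a\rd_a$.

The computation takes place in the main states. An individual represents a queue entry, $L_a$ records its letter, and $A$ fails when it is read. The predicates $V_k$ and $U_k$ count writes and reads, starting from its own. The other states serve only the estimate \eqref{eq:budget} below.

Let $\Theta$ be the universal closure of the conjunction of the following formulas. First,
\begin{itemize}
\item[(S1)] $\turn\to\PP^1\neg\turn$, \quad $\neg\turn\to\PP^1\turn$.
\end{itemize}
Next, each with the antecedent $\neg\main$:
\begin{itemize}
\item[(S2)] $\PP^1\neg\main$, \quad $\Sel(x)\to\PP^1\Sel(x)$, \quad $\neg\Sel(x)\to\PP^1\neg\Sel(x)$;
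\item[(S3)] $A(x)\leftrightarrow\neg(\Sel(x)\wedge\bell)$.
\end{itemize}
Finally, each with the antecedent $\main$:
\begin{itemize}
\item[(M1)] $\PP^{1/2}\main\wedge\PP^{1/2}\neg\main$, and exactly one control state holds;
\item[(M2)] $q\wedge\act\to\X\bigvee\{q'\mid q'\text{ is a successor of }q\}$, \quad $q\wedge\neg\act\to\X q$,\\ and $q\to\act$ for writing states $q$;
\item[(M3)] $\wrt_a\to\exists x\,\big(C_G^1A(x)\wedge\X(\neg C_G^{1/2}A(x)\wedge L_a(x)\wedge V_1(x))\big)$;
\item[(M4)] $L_a(x)\to\X L_a(x)$, \quad $L_a(x)\wedge\neg A(x)\to\rd_a\wedge\X U_1(x)$;
\item[(M5)] $U_k(x)\to\X U_k(x)$ for $k\le3$, \quad $U_k(x)\wedge\rd\to\X U_{k+1}(x)$ for $k\le2$;
\item[(M6)] $V_k(x)\wedge\neg\wrt\to\X V_k(x)$ for $k\le2$, \quad $V_1(x)\wedge\wrt\to\X V_2(x)$;
\item[(M7)] $V_2(x)\wedge\wrt\to C_G^1\neg U_3(x)$.
\end{itemize}
Let $\Phi=\main\wedge q_0\wedge C_G\Theta$. It satisfies the restrictions of Theorem \ref{thm:hard}.

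To analyze $\Phi$, define
\[
T_0^r\varphi=\top,\qquad T_{n+1}^r\varphi=\varphi\wedge\PP^rT_n^r\varphi .
\]
Clearly $T_m^1\varphi$ implies $T_n^{1/2}\varphi$ when $m\ge n$.

\begin{lemma}\label{lem:T}
Suppose that (S1) holds at all states, and let $i$ be the mover at $s$.
\begin{enumerate}
\item At $s$, the formula $T_{n+1}^r\varphi$ is equivalent to $\varphi\wedge F_i^n[C_G^r\varphi]$.
\item If $C_G^1\varphi$ holds at $s$, then so does $\PP^1T_n^1\varphi$, for every $n$.
\item Let $C_G^1\varphi$ hold at $s$. Let $s'$ lie in the $i$-cell of $s$, have the other mover, and satisfy $\neg C_G^{1/2}\varphi$. Then some $T_n^{1/2}\varphi$ fails at $s'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows by induction on $n$, because the mover changes with probability $1$. By (1), $\PP^1T_{n+1}^1\varphi$ is equivalent at $s$ to $F_i^{n+1}[C_G^1\varphi]$, which gives (2). In (3), all $F_i^n[C_G^1\varphi]$ hold throughout the cell, and so do all $F_i^n[C_G^{1/2}\varphi]$. By Lemma \ref{lem:split}, an approximation of $C_G^{1/2}\varphi$ for the other agent fails at $s'$. Now apply (1).
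\end{proof}

\begin{lemma}\label{lem:tomodel}
If the automaton has a complete run, then $\Phi$ is satisfiable in a tree space.
\end{lemma}

\begin{proof}
Fix a complete run. Given \emph{delays} $m_1,m_2,\ldots\in\mathbb N$, execute its instructions one per time unit from time $0$, but idle for $m_j$ units before the $j$-th read. The time $\rho_j$ of that read is at least $m_j$ and depends only on $m_1,\dots,m_j$. What happens at time $n$ depends only on $m_1,\dots,m_k$, where $k$ is the number of writes before time $n$.

The main nodes of depth $n$ are these tuples $(n;m_1,\dots,m_k)$. We say that the delays $m_1,\dots,m_k$ are \emph{fixed} at the node. If no write occurs at time $n$, the node has one main child. Otherwise it has one main child for each value of $m_{k+1}$, and these children are weighted by a nonprincipal ultrafilter. In both cases the main children have total probability $1/2$. For every $j\ge1$, the node also has a child of probability $2^{-j-1}$ that begins a non-branching ray of non-main nodes, its \emph{$j$-th ray}.

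The domain is $\{1,2,\dots\}$, and $\turn$ holds at even depths. At a main node of depth $n$:
\begin{itemize}
\item the control state is the one at time $n$, and $\act$ holds unless the automaton idles;
\item $L_a(j)$ holds iff the $j$-th letter of the run is $a$;
\item $A(j)$ fails iff the $j$-th read occurs at time $n$;
\item $U_k(j)$ holds iff at least $j+k-1$ reads occur before time $n$;
\item $V_k(j)$ holds iff exactly $j+k-1$ writes occur before time $n$.
\end{itemize}
On the $j$-th ray of a node, $\Sel$ holds of $j$ only. If $m_j$ is fixed at the node, then $\bell$ holds at the nodes of this ray whose depth in the tree is $\rho_j$. Otherwise $\bell$ never holds on the ray. On rays, $A$ is given by (S3), and the remaining symbols are false.

Only the common knowledge operators in (M3) and (M7) need checking. For the $j$-th write we use the witness $j$.

Let $\varphi$ be $A(j)$ or, for $j\ge3$, $\neg U_3(j-2)$. We show by induction on $n$ that $T_n^1\varphi$ holds at every main node where $m_j$ is not fixed. The formula $\varphi$ holds at such a node and along all its rays. If $m_j$ is not fixed at the main children, the induction hypothesis applies to them. If it is fixed there, then $\varphi$ can fail in their subtrees only at depths at least $\rho_j\ge m_j$. So each $T_n^1\varphi$ holds at all but finitely many of them. This completes the induction.

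Apply this to the node of the $j$-th write and to its parent. By Lemma \ref{lem:T}(1), all approximations of $C_G^1\varphi$ hold in both cells of that node. At the root, which has no parent, use that $F_2^{n+1}$ is equivalent to $\varphi\wedge F_1^n$. Thus $C_G^1\varphi$ holds at the $j$-th write.

Now let $m_j$ be fixed at a main node of depth $n\le\rho_j$. We show by downward induction on $n$ that $T_{\rho_j-n+1}^{1/2}A(j)$ fails there. For $n=\rho_j$, $A(j)$ itself fails. For $n<\rho_j$, the formula $T_{\rho_j-n}^{1/2}A(j)$ fails at all main children and at the first node of the $j$-th ray. These have total probability greater than $1/2$. By Lemma \ref{lem:T}(1), $C_G^{1/2}A(j)$ therefore fails at every such node of depth $n<\rho_j$. Almost all main children of the $j$-th write are such nodes, so (M3) holds.
\end{proof}

\begin{lemma}\label{lem:torun}
If $\Phi$ is satisfiable in $\Tf$, then the automaton has a complete run.
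\end{lemma}

\begin{proof}
Let $\Phi$ hold at $s_0$. We consider only states reachable from $s_0$ through cells of agents $1$ and $2$. They all satisfy $\Theta$. By (S2), (S3) and induction on $n$, at every non-main state and for every $d$:
\begin{equation}\label{eq:side}
\neg\Sel(d)\to T_n^rA(d),\qquad \Sel(d)\to\big(T_n^rA(d)\leftrightarrow T_n^r\neg\bell\big).
\end{equation}

We construct main states $s_0,s_1,\dots$ with alternating movers, where $s_{n+1}$ lies in the cell of the mover at $s_n$. Let $w_j$ be the $j$-th time at which $\wrt$ holds. For this write we choose an individual $d_j$ and two numbers $l_j$ and $u_j$, which will bound the time at which $d_j$ is read. We maintain three conditions.
\begin{itemize}
\item[(X)] Let $\X\varphi$ be a subformula of $\Theta$, with $x$, if free, interpreted by some $d_j$ with $w_j\le n$. If $\X\varphi$ holds at $s_n$, then $\varphi$ holds at $s_{n+1}$.
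\item[(L)] If $w_j<n\le l_j$, then $s_n$ satisfies $T_{l_j-n}^1A(d_j)$. If also $j\ge3$, it satisfies $T_{l_j-n}^1\neg U_3(d_{j-2})$.
\item[(U)] If $w_j<n$ and $A(d_j)$ holds at all times strictly between $w_j$ and $n$, then $n<u_j$ and $s_n$ satisfies $\neg T_{u_j-n}^{1/2}A(d_j)$.
\end{itemize}

Suppose that $s_n$ has been constructed. Let $\mu$ be the measure on the cell of its mover, and let $\mathit{Main}$ be the set of main states in that cell. By (M1), $\mu(\mathit{Main})=1/2$.

If $n=w_j$, choose $d_j$ by (M3), and choose
\[
l_j>\max\{n+1,u_1,\dots,u_{j-1}\}.
\]
Then $s_n$ satisfies $C_G^1A(d_j)$. If $j\ge3$, it also satisfies $C_G^1\neg U_3(d_{j-2})$, by (X), (M3), (M6) and (M7).

Consider the formulas that (L) requires at time $n+1$, the implications $\main\to\varphi$ arising from (X), and the change of mover. Each holds with probability $1$; for a new write this is Lemma \ref{lem:T}(2). There are finitely many of them, so all hold on a set $\Omega$ with $\mu(\Omega)=1$.

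Call $j$ \emph{pending} if $w_j<n$ and $A(d_j)$ holds at all times in $(w_j,n]$. For pending $j$, let $Y_j$ be the set of states in $\Omega$ where $T_{u_j-n-1}^{1/2}A(d_j)$ fails. By (U), $\mu(Y_j)>1/2$, that is,
\[
\mu(\mathit{Main}\setminus Y_j)<\mu(Y_j\setminus\mathit{Main}).
\]

The sets $Y_j\setminus\mathit{Main}$ are pairwise disjoint. To see this, let $j<k$ be pending, so that $l_k>u_j>n$. Suppose that a non-main state lies in $Y_j\cap Y_k$. By \eqref{eq:side}, it satisfies $\Sel(d_j)$ and $\Sel(d_k)$, and it falsifies $T_{u_j-n-1}^{1/2}\neg\bell$. Being in $\Omega$, it satisfies $T_{l_k-n-1}^1A(d_k)$, and hence $T_{l_k-n-1}^1\neg\bell$. This contradicts $l_k>u_j$.

Consequently, if some index is pending,
\begin{equation}\label{eq:budget}
\sum_{j\text{ pending}}\mu(\mathit{Main}\setminus Y_j)<\sum_{j\text{ pending}}\mu(Y_j\setminus\mathit{Main})\le\tfrac12=\mu(\mathit{Main}).
\end{equation}
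So in any case we can choose $s_{n+1}\in\Omega\cap\mathit{Main}$ lying in $Y_j$ for all pending $j$. This gives (X) and (L). It also gives (U) for the pending indices, where $n+1<u_j$ because $T_0^{1/2}$ never fails. If $n=w_j$, then $s_{n+1}$ satisfies $\neg C_G^{1/2}A(d_j)$. By Lemma \ref{lem:T}(3), some $T_m^{1/2}A(d_j)$ fails there, and we put $u_j=n+1+m$. The construction is complete.

Let $\rho_j$ be the first time after $w_j$ at which $A(d_j)$ fails. It exists by (U), and (L) and (U) give $l_j\le\rho_j<u_j$. By (M3) and (M4), the letter written at time $w_j$ is read at time $\rho_j$. By (M2), the executed instructions follow a path of the automaton. Each read is immediately followed by a write, and $q_0$ writes. So there are infinitely many writes, and
\[
\rho_j<u_j<l_{j+1}\le\rho_{j+1}\qquad\text{for all }j .
\]

It remains to show that no other reads occur. The read at time $\rho_1$ has the letter $\#$, so by normality it is the first read. Suppose that a read occurs strictly between $\rho_j$ and $\rho_{j+1}$. By (M4) and (M5), $U_3(d_j)$ then holds at all times after $\rho_{j+1}$. But by (L) for the index $j+2$, it fails at time $l_{j+2}-1\ge u_{j+1}>\rho_{j+1}$. This is a contradiction. Hence the $j$-th read occurs at time $\rho_j$, and the path is a complete run.
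\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Hardness follows from Lemmas \ref{lem:queue}, \ref{lem:tomodel} and \ref{lem:torun}.

For the upper bound, let a sentence hold at a state of $M\in\Tf$. View $M$ as a two-sorted classical structure, with the constants, the cell equivalences, and a satisfaction predicate for each formula. Take a countable elementary substructure containing the state. If two formulas with parameters from the substructure agree on one of its cells, then by elementarity they agree on the whole original cell. So the original measures induce finitely additive measures on the definable subsets of the new cells. By induction, satisfaction is preserved.

A countable type space, with its satisfaction relation and the measures of its definable sets, can be coded by a real. Correctness of the code is an arithmetical condition. Hence satisfiability is $\Sigma^1_1$.
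\end{proof}

\section{The propositional case}

The construction of Section 6 keeps unboundedly many bounds $l_j,u_j$ in force at once. Without individuals, boundedly many suffice, and only their order matters.

\begin{theorem}\label{thm:prop}
Satisfiability in $\Tf$ is decidable for propositional formulas, that is, quantifier-free formulas with only nullary relation symbols.
\end{theorem}

Fix such a formula $\varphi_0$, with set of agents $\mathcal A_0$. We redefine types, views and outcomes for this section.

For each subformula $e=C_G^r\psi$ and $i\in G$, introduce a symbol $F_i^\omega[e]$, which means that all $F_i^n[e]$ hold. A \emph{type} is a set $t$ of subformulas and such symbols that respects the Boolean connectives and satisfies:
\begin{itemize}
\item $e\in t$ iff $F_i^\omega[e]\in t$ for all $i\in G$;
\item if $K_i\psi\in t$, then $\psi\in t$;
\item if $r=*$ and some $F_i^\omega[e]$ is in $t$, then $\psi,e\in t$.
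\end{itemize}
The formulas and symbols true at a state form a type. The \emph{view} $t|i$ consists of the members of $t$ of the forms $B_i^r\psi$ and $F_i^\omega[e]$.

A \emph{demand} is a symbol $-e$, or a symbol $+e$ with $r\ne*$. An $i$-cell \emph{meets} $+e$ with value $v$ if $F_i^v[e]$ holds on it. It meets $-e$ with value $v$ if $F_i^v[e]$ fails on it.

A \emph{task} is a triple $c=(i,\tau,\ell)$. Here $\tau$ is a view of agent $i\in\mathcal A_0$, and $\ell$ is a list, without repetitions, of demands $\pm e$ such that $i\in G$ and $F_i^\omega[e]\notin\tau$. There are finitely many tasks. Given values for its demands, the task is \emph{feasible} if some $i$-cell of some member of $\Tf$ has view $\tau$ and meets them all.

Extend $\ell$ to a list $\ell^+$ in a fixed way. First append the missing demands $-e$ with $i\in G$ and $F_i^\omega[e]\notin\tau$. Then append the demands $+e$ with $F_i^\omega[e]\in\tau$.

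An \emph{outcome} for $c$ is a type $t$ with $t|i=\tau$, together with tasks $c_j=(j,t|j,\ell_j)$ for $j\in\mathcal A_0\setminus\{i\}$, where each $\ell_j$ is a subsequence of $\ell^+$. The outcome
\begin{itemize}
\item \emph{serves $+e$} if $\psi\in t$ and, for every $j\in G\setminus\{i\}$, either $F_j^\omega[e]\in t$ or $+e\in\ell_j$;
\item \emph{serves $-e$} if $\psi\notin t$ or $-e\in\ell_j$ for some $j$.
\end{itemize}
A set $O$ of outcomes is \emph{sufficient} if it carries a probability distribution such that:
\begin{enumerate}
\item a subformula $B_i^r\psi$ is in $\tau$ iff the outcomes whose type contains $\psi$ form an $r$-large subset of $O$;
\item for $+e\in\ell^+$, the outcomes serving it form an $r$-large subset of $O$;
\item for $-e\in\ell^+$, the outcomes not serving it do not form an $r$-large subset of $O$.
\end{enumerate}
Sufficiency is decidable by linear programming. It passes to supersets: give the new outcomes probability $0$, and use the second condition on types.

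For sets $Z,Y$ of tasks, let $O_c(Z,Y)$ be the set of outcomes for $c$ with the following property. Each $c_j$ lies in $Z$ if $\ell$ is nonempty and its first demand occurs in $\ell_j$, and it lies in $Y$ otherwise. Put
\[
\Psi(Z,Y)=\{c\mid O_c(Z,Y)\text{ is sufficient}\}.
\]
This is monotone in $Z$. Given $Y$, let $Z_0$ consist of the members of $Y$ with empty list, and of the tasks obtained from members of $Y$ by prefixing a positive demand. Let $Z_{v+1}=\Psi(Z_v,Y)$. Call $Y$ \emph{good} if $Y\subseteq Z_v$ for all sufficiently large $v$.

The sequence $(Z_v)$ arises by iterating a computable map on a finite set, so goodness is decidable. Theorem \ref{thm:prop} therefore follows from the next lemma.

\begin{lemma}
$\varphi_0$ is satisfiable in $\Tf$ iff there are a good set $Y$ and a type $t_0\ni\varphi_0$ such that $(i,t_0|i,\emptyset)\in Y$ for all $i\in\mathcal A_0$.
\end{lemma}

\begin{proof}
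($\Rightarrow$) The truth value of ``$c$ is feasible with values $v_1,\dots,v_k$'' is nonincreasing in the value of each positive demand, and nondecreasing in that of each negative one. Limits preserve this property, so the iterated limit $\lim_{v_1\to\infty}\cdots\lim_{v_k\to\infty}$ exists. Let $Y$ be the set of tasks for which it is true. Define $Y_v$ in the same way, but with $v_1=v$ fixed. For an empty list, both conditions just mean feasibility.

We have $Y_v=Y$ for large $v$. Since $F_i^0=\top$, also $Y_0\subseteq Z_0$. We will prove $Y_{v+1}\subseteq\Psi(Y_v,Y)$. Then $Y_v\subseteq Z_v$ for all $v$, so $Y$ is good, and for $t_0$ we can take the type of a state satisfying $\varphi_0$.

Let $c\in Y_{v+1}$. Give the first demand of $\ell$, if there is one, the value $v+1$. Let $\bar v$ range over positive values for the other demands of $\ell^+$. Let $O(\bar v)$ be the set of outcomes all of whose tasks are feasible when every value is lowered by one. The iterated limit of $O(\bar v)$, taken in the order of $\ell^+$, is $O_c(Y_v,Y)$.

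When the values on $\ell$ are taken successively large enough, some cell with view $\tau$ meets the demands of $\ell$. That cell also meets the appended demands for all large values. Assign an outcome to each of its states, as follows. Take the type $t$ of the state. Put into $\ell_j$ those demands of $\ell^+$ that are permitted in a task with view $t|j$ and that the $j$-cell of the state meets with the lowered values. This outcome lies in $O(\bar v)$.

Extend the measure of the cell, finitely additively, to all its subsets, and take the induced distribution on outcomes. Conditions (1)--(3) follow from the semantics of $B_i^r$ and the recursion defining $F_i^{n+1}$. So $O(\bar v)$ is sufficient for successively large $\bar v$, and hence so is its limit.

\smallskip
($\Leftarrow$) Choose $N\ge1$ with $Y\subseteq Z_v$ for all $v\ge N$. A task $c$ with empty list is \emph{admissible} if $c\in Y$. A task with values $v_1,\dots,v_k$ is admissible if $c\in Z_{v_1}$ and $v_{h+1}\ge v_h+N$ for all $h<k$. If $v_1=0$, then the first demand is positive, and deleting it leaves an admissible task. We always perform this deletion, so all values are positive.

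Start with a state of type $t_0$, whose $i$-cell is assigned the task $(i,t_0|i,\emptyset)$ for each $i\in\mathcal A_0$. Fill a cell with an admissible task $c$ as follows. The set $O=O_c(Z_{v_1-1},Y)$ is sufficient, where for an empty list we read $v_1$ as $N$. Extend the values to $\ell^+$, keeping gaps of at least $N$ and making all new values greater than $N$.

For $o\in O$ and $m\in\mathbb N$, add to the cell a new state $(o,m)$ with the type of $o$. Assign the tasks of $o$ to its other cells. Their values are obtained by adding $m$ to those of the appended positive demands, and then lowering all values by one. These tasks are admissible. Indeed, one that contains the first demand of $\ell$ lies in $Z_{v_1-1}$, and any other lies in $Y$ and has all values at least $N$.

Choose $o$ by the distribution witnessing sufficiency, and $m$ by a nonprincipal ultrafilter. This defines a finitely additive measure on all subsets of the cell, in which the old state has probability $0$. Repeat the construction for all new cells. Give other agents singleton cells, and interpret the nullary symbols according to the types.

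We show by induction that a subformula holds at a state iff it belongs to its type. For $B_i^r\psi$ this follows from (1) and the definition of a type. For $e=C_G^r\psi$, we prove by induction on $v$ that on every $i$-cell with $i\in G$:
\begin{itemize}
\item[(a)] $F_i^v$ holds if $F_i^\omega[e]\in\tau$, or if $+e$ occurs in $\ell$ with value at least $v$;
\item[(b)] $F_i^v$ fails if $-e$ occurs in $\ell^+$ with value at most $v$.
\end{itemize}
Both are trivial for $v=0$. For $r=*$, the step for (a) follows from the third condition on types. For $r\neq*$, the demand $+e$ has value at least $v$ for almost all $m$. For those $m$, and for $o$ serving $+e$, the induction hypotheses give $\psi\wedge\bigwedge_{j\ne i}F_j^{v-1}$ at $(o,m)$. So (2) gives (a). Likewise, in the situation of (b), this formula fails at $(o,m)$ whenever $o$ serves $-e$. So (3) gives (b).

Thus $F_i^\omega[e]\in\tau$ iff all $F_i^v$ hold on the cell. By Lemma \ref{lem:split} this settles the case of $e$. Hence $\varphi_0$ holds at the initial state.
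\end{proof}

\section{Conclusion}

Over type spaces with countably additive measures, the fixed-point axiom and the induction rule suffice for all monodic reasoning about probabilistic common knowledge. With finitely additive measures, the one-variable fragment is already $\Pi^1_1$-complete. For that semantics, infinitary methods of the kind pursued in \cite{TOD} are therefore needed as soon as there is a single variable, although the propositional logic is decidable.

We have not treated infinite groups. The countably additive model of Section 5 has an uncountable domain, and countable domains would call for further axioms, such as $\forall xP_{i,\ge1}\varphi\to P_{i,\ge1}\forall x\varphi$. Finally, the lower bound uses the assumption that an agent has the same measure throughout her cell. We leave open whether the finitely additive monodic logic is recursively enumerable without this assumption.

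\end{document}
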